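\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbf{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tn}[1]{\left\|#1\right\|_{\wedge}}

\title{Feature Cross Search beyond Na\"ive Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature cross search asks for $k$ features whose Cartesian product gives the largest Area Under the Curve (AUC). The problem is hard to approximate in general. A constant-factor guarantee is known under the na\"ive Bayes assumption, but under that assumption a cross is no more accurate than a linear model on the uncrossed features.

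We give guarantees for features that interact. We assume that, given the label, the features follow a known graphical model of bounded treewidth. The objective is then not submodular, and the greedy algorithm can be arbitrarily bad. Our main result is a polynomial-time approximation of the normalized AUC within a universal constant factor, which depends on neither the treewidth nor the vocabularies. Among minor-closed classes of dependency graphs, such an algorithm exists exactly for those of bounded treewidth, unless $\mathsf{NP}=\mathsf{RP}$. For bounded vocabularies, we come within any fixed $\varepsilon$ of the best AUC in polynomial time. For mutual information with the label, we obtain the ratio $1-1/e-\varepsilon$ at every fixed treewidth, which is optimal already on trees. To prove the main result, we compare the AUC with square functions of local likelihood ratios and use them to define a game on the tree decomposition. No-regret play in this game selects informative bags of features.
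\end{abstract}

\section{Introduction}

Crossing is the standard way to let a linear model use an interaction between categorical features. Suppose that two features are independent fair bits and the label is their parity. Neither feature says anything about the label. Their cross, a single feature with four values, determines it. With thousands of features, the difficulty is to decide which ones to cross.

Chen, Esfandiari, Fu, Mirrokni and Yu~\cite{chen} formalized this as \emph{feature cross search}: choose at most $k$ features to maximize the normalized AUC of the best score on their cross. They showed that the problem is hard to approximate within an almost polynomial factor under the exponential time hypothesis. They also showed that the objective is submodular when the features are independent given the label, so that the greedy algorithm achieves $1-1/e$. Krause and Guestrin~\cite{kg05} had obtained the same ratio for mutual information under the same na\"ive Bayes assumption.

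That assumption excludes every distribution on which crossing helps. The optimal score is the log-likelihood ratio, which under na\"ive Bayes is a sum of one term per feature. A linear model on the uncrossed features is therefore already optimal. Moreover, a single dependency defeats the greedy algorithm. If we add two very weakly informative features to the parity example and set $k=2$, it selects those two and misses the perfect cross.

In this paper we ask which dependency structures allow a provably good search. We show that bounded treewidth suffices, and that among minor-closed classes it is necessary. Treewidth zero is na\"ive Bayes. Treewidth one contains the parity example, Markov chains and the tree-augmented classifiers of~\cite{tan}.

Section~\ref{sec:results} states the results and outlines the proofs. Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:hard} the hardness results. Section~\ref{sec:reform} relates the AUC to local likelihood ratios. Section~\ref{sec:constant}, the core of the paper, gives the constant-factor algorithm. Sections~\ref{sec:scheme} and~\ref{sec:mi} treat bounded vocabularies and mutual information. Section~\ref{sec:related} discusses related works, and Section~\ref{sec:conclusion} concludes.

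\subsection{Problem Statement and Our Contributions}\label{sec:results}

Let $U$ be a set of $n$ features. Feature $a$ has a value $X_a$ in a finite vocabulary, and $C\in\{0,1\}$ is the label. For $A\subseteq U$, write $X_A=(X_a)_{a\in A}$ and let $P_i^A$ be the law of $X_A$ given $C=i$. Put $P_i=P_i^U$.

The AUC of a score is the probability that it ranks a random positive instance above an independent negative one, with ties counted as one half. Let $\auc^*(A)$ be the largest AUC of a score that depends only on $X_A$. By~\cite[Observation~1]{chen}, the \emph{normalized AUC} is
\begin{equation}\label{eq:F}
F(A):=2\auc^*(A)-1=d_{TV}\big(P_1^A\times P_0^A,\;P_0^A\times P_1^A\big).
\end{equation}
Given $k\le n$, we want a set of at most $k$ features whose value is close to $\opt=\max_{|A|\le k}F(A)$.

\begin{assumption}[Width $w$]\label{asm}
There is a tree $T$ whose nodes $t$ carry \emph{bags} $\beta(t)\subseteq U$ of size at most $w+1$. The nodes whose bags contain any given feature form a nonempty connected set, and
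\[
P_i(x)\propto\prod_{t\in T}\psi_{i,t}(x_{\beta(t)})\qquad(i=0,1).
\]
The input consists of $T$, the bags and the nonnegative rational tables $\psi_{i,t}$. Its bit length is $N$.
\end{assumption}

Every table may depend on the label, and the interactions may be arbitrarily strong. The following is our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. Under Assumption~\ref{asm}, a randomized algorithm finds, with probability at least $2/3$, a set $A$ of at most $k$ features such that
\begin{enumerate}
\item[(a)] $F(A)\ge c\cdot\opt$, in time $N^{O(w+1)}$;
\item[(b)] $F(A)\ge \frac{c}{w+1}\cdot\opt$, in time $N^{O(1)}$, provided that $k\ge4(w+1)$.
\end{enumerate}
\end{theorem}

The guarantee is multiplicative even when $\opt$ is exponentially small, and it needs no oracle for $F$. When the vocabularies are bounded, we can get arbitrarily close to the optimum.

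\begin{theorem}\label{thm:scheme}
Suppose that Assumption~\ref{asm} holds and every vocabulary has size at most $q$, where $q\ge2$. For $\varepsilon,\zeta\in(0,1/2)$, a randomized algorithm running in time $N^{\poly(q^{w+1},\,1/\varepsilon,\,\log(1/\zeta))}$ finds, with probability at least $2/3$, a set $A$ of at most $k$ features with
\[
F(A)\ge(1-\varepsilon)\opt-\zeta .
\]
\end{theorem}

For fixed $q$ and $w$, taking $\zeta=\varepsilon$ gives a polynomial-time approximation scheme for $\auc^*$. For the normalized AUC, the theorem gives any fixed ratio below $1$ in quasi-polynomial time whenever $\opt\ge N^{-O(1)}$.

The other objective considered in~\cite{chen} is the mutual information $I(A)=I(C;X_A)$. Here the na\"ive Bayes ratio extends to every fixed width.

\begin{theorem}\label{thm:mi}
Under Assumption~\ref{asm}, for $\varepsilon\in(0,1/2)$ there is a $(1-1/e-\varepsilon)$-approximation algorithm for $\max_{|A|\le k}I(A)$ that makes $n^{O((w+1)/\varepsilon^2)}$ evaluations of $I$. The evaluations can be replaced by polynomial-time sampling, at an additive loss of any inverse polynomial in $N$.
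\end{theorem}

The next theorem shows why the hypotheses are needed. A \emph{model on a graph} with vertex set $U$ specifies each $P_i$, up to normalization, as a product of tables on cliques of the graph.

\begin{theorem}\label{thm:hard}
Suppose that $\mathsf{NP}\ne\mathsf{RP}$, and fix $\varepsilon>0$. No randomized polynomial-time algorithm achieves any of the following.
\begin{enumerate}
\item[(a)] For $w=1$ and unbounded vocabularies: the ratio $1-1/e+\varepsilon$ for $F$ or for $I$, or additive error $0.06$ for $\auc^*$.
\item[(b)] For models on planar graphs with binary features: any positive ratio for $F$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Suppose that $\mathsf{NP}\ne\mathsf{RP}$, and let $\mathcal G$ be a minor-closed class of graphs. Feature cross search for models on graphs in $\mathcal G$ has a randomized polynomial-time constant-factor approximation if and only if $\mathcal G$ has bounded treewidth.
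\end{corollary}
\begin{proof}
If the treewidth is bounded, compute a tree decomposition~\cite{bodlaender} and apply Theorem~\ref{thm:main}(a). Otherwise $\mathcal G$ contains every planar graph~\cite{rs}, and Theorem~\ref{thm:hard}(b) applies.
\end{proof}

All three algorithms rest on one observation. We may add a few whole bags to an optimal solution so that the rest of it falls into small, conditionally independent pieces. For mutual information this leads quickly to a greedy algorithm on blocks of features. The AUC has no chain rule, and Theorem~\ref{thm:main} takes three further steps.

First, we compare the AUC with \emph{square functions}, which are truncated Euclidean norms of local changes in the likelihood ratio. The AUC is bounded above by the square function of any sequence of observations. We obtain a matching lower bound only for conditionally independent observations, so it is not enough to increase a square function greedily.

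Second, we choose the bags through a game. Each player picks two bags. Its payoff is the information that the first bag adds to the second and to the bags of all other players, measured at a scale that is set separately for each data point. The payoffs sum to at most a constant times the value of the selected set. On the other hand, if a much better set of bags exists, then some action has a large payoff. No-regret learning therefore finds a good set. This proves part~(b).

Third, we remove the factor $w+1$ that is lost by paying for whole bags. The pieces between bags are conditionally independent. Choosing them is a submodular packing problem over subtrees, which can be approximated within a constant.

\section{Preliminaries}\label{sec:prelim}

We write $f\lesssim g$ if $f$ is at most a universal constant times $g$. Logarithms are natural, and $\omega=w+1$.

By duplicating nodes, we assume that $T$ is rooted and that each node has at most two children. In proving Theorems~\ref{thm:main} and~\ref{thm:scheme}, we also assume that all table entries are positive. This is harmless: a nonzero $\opt$ is at least $2^{-\poly(N)}$, so zero entries can be replaced by much smaller numbers of polynomial bit length. The junction tree algorithm computes the probability of any partial assignment, and samples conditionally on it, in polynomial time~\cite{kf}. Irrational numbers are computed to enough bits that rounding errors are negligible.

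\subsection{Closed Sets and Designs}

For a set $S$ of nodes, let $\beta(S)$ be the union of their bags. Where a set of features is expected, a node or a set of nodes stands for this union. Let $\partial K$ be the set of nodes outside $K$ that are adjacent to $K$. The factorization gives the Markov property:
\begin{equation}\label{eq:markov}
\text{under each $P_i$, $X_K$ is independent of $X_{T\setminus K}$ given $X_{\partial K}$.}
\end{equation}
It remains true after conditioning on any further features, because this only multiplies the tables by indicators.

A set of nodes is \emph{closed} if it contains the root and the lowest common ancestor of any two of its members. The \emph{closure} of a set is its smallest closed superset. If $S$ is closed and $s\in S$ is not the root, $p_S(s)$ denotes the nearest proper ancestor of $s$ in $S$.

Let $T_t$ be the subtree rooted at $t$. A \emph{region} is a set of the form $T_t$ or $T_t\setminus T_s$, where $t$ is not the root and $s$ is a proper descendant of $t$. Every region $K$ has $|\partial K|\le2$.

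\begin{definition}[Design]
A \emph{design} consists of a closed set $S$ and a set $Y_K\subseteq\beta(K)$ for each component $K$ of $T-S$. Its \emph{feature set} is $\beta(S)\cup\bigcup_KY_K$, and its \emph{cost} is $\omega|S|+\sum_K|Y_K|$. Its \emph{steps} are the following pairs $(Y,Z)$, in order:
\begin{itemize}
\item the pair $(\text{root},\emptyset)$;
\item the pairs $(s,p_S(s))$ for the other nodes $s\in S$, ancestors first;
\item the pairs $(Y_K,\partial K)$.
\end{itemize}
\end{definition}

The cost is an upper bound on the size of the feature set.

\begin{lemma}[Proof in Appendix~\ref{app:tree}]\label{lem:tree}
\leavevmode
\begin{enumerate}
\item[(i)] The closure of $j\ge1$ nodes has at most $2j$ elements. Each is the root or the lowest common ancestor of two, possibly equal, given nodes.
\item[(ii)] If $S$ is closed, then $T-S$ has at most $2|S|$ components, and each is a region.
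\item[(iii)] For each step $(Y,Z)$ of a design, the features of $Z$ occur in earlier steps. Under each $P_i$, $X_Y$ is independent of the features of all earlier steps given $X_Z$. This persists after conditioning on any further features.
\item[(iv)] For every $A\subseteq U$ and integer $r\ge1$, there is a design whose feature set contains $A$, with $|S|\le2|A|/r+1$, all $|Y_K|<r$, and $\sum_K|Y_K|\le|A|$.
\end{enumerate}
\end{lemma}

\subsection{Total Variation and Information}

Let $\tau(A)=d_{TV}(P_0^A,P_1^A)$. The functions $\tau$, $F$ and $I$ are monotone. Taking a marginal in~\eqref{eq:F} and applying the triangle inequality give, respectively, the two bounds in
\begin{equation}\label{eq:tauF}
\tau(A)\le F(A)\le2\tau(A).
\end{equation}
If $Z\subseteq Z'$ and $X_Y$ is independent of $X_{Z'}$ given $(X_Z,C)$, then
\begin{equation}\label{eq:info}
I(C;X_Y\mid X_{Z'})=H(X_Y\mid X_{Z'})-H(X_Y\mid X_Z,C)\le I(C;X_Y\mid X_Z).
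\end{equation}

\section{Hardness Results}\label{sec:hard}

Both reductions use standard ideas. The first is from maximum coverage, as in~\cite{kg05}. The second uses the hardness of inference on planar graphs, in the spirit of~\cite{csh}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Given a set system and $k$, it is NP-hard to decide whether some $k$ sets cover all elements or every $k$ sets cover at most a fraction $1-1/e+\varepsilon'$, for any fixed $\varepsilon'>0$~\cite{feige}. Let $C$ be uniform. Independently of $C$, let $X_0$ be a uniformly random element with probability $\gamma$, and a dummy symbol otherwise. For the $j$th set, let $X_j=C$ if the set contains $X_0$, and $X_j=\bot$ otherwise. Given $C$, this is a model on a star, so $w=1$.

Suppose that the sets selected by $A$ cover a fraction $p$ of the elements. Then $X_A$ reveals $C$ with probability $\gamma p$ and otherwise leaves it uniform, whether or not $A$ includes $X_0$. Hence
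\[
I(A)=\gamma p\log2,\qquad F(A)=1-(1-\gamma p)^2.
\]
Small $\gamma$ and $\varepsilon'$ give the claims about ratios. For $\gamma=1$, the optimal values of $\auc^*$ in the two cases differ by at least $(1/e-\varepsilon')^2/2$, which exceeds $0.06$ for small $\varepsilon'$.

(b) Let $\varphi$ be a satisfiable formula, and let $\varphi_0,\varphi_1$ result from fixing its first variable. Compute them by two disjoint planar circuits, using crossover gadgets~\cite{mccoll} and copy gates so that each gate meets at most three wires. Make every input and gate a feature, with independent uniform inputs. The two input wires of a binary gate are consecutive around it, so an edge between their sources can be drawn alongside them. Thus we have a model on a planar graph.

Take an independent uniform label. To the output of each circuit, attach a feature equal to the AND of that output and $C$, and set $k=1$. A feature has positive value exactly when it is the one attached to a satisfiable $\varphi_j$. An algorithm with a positive ratio, amplified by majority vote, therefore identifies a satisfiable restriction. Repeating this finds a satisfying assignment, so $\mathsf{NP}=\mathsf{RP}$.
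\end{proof}

It also matters that every variable in Assumption~\ref{asm} may be selected. In the hard instances of~\cite{chen}, all features are functions of a random edge and two bits. These instances would have width one if a single hidden variable were allowed.

\section{Reformulating Maximum AUC}\label{sec:reform}

Neither $F$ nor $\tau$ depends on the prior of the label. In Sections~\ref{sec:reform}--\ref{sec:scheme} we take it to be uniform, and $\E$ denotes expectation over $X\sim\bar P=(P_0+P_1)/2$.

\subsection{Square Functions}

Define the random variables
\[
\ell_A=\log\frac{P_1^A(X_A)}{P_0^A(X_A)},\qquad W_A=\tanh(\ell_A/2)=\E[2C-1\mid X_A].
\]
The \emph{innovation} of $Y$ given $Z$ is
\[
\delta(Y\mid Z)=\tanh\frac{|\ell_{Y\cup Z}-\ell_Z|}{2}
=\frac{|P_1(X_Y\mid X_Z)-P_0(X_Y\mid X_Z)|}{P_1(X_Y\mid X_Z)+P_0(X_Y\mid X_Z)}\in[0,1].
\]
Then $\tau(A)=\E|W_A|=\E\,\delta(A\mid\emptyset)$. The function $\tanh$ is subadditive on $[0,\infty)$, and it satisfies $\tanh a-\tanh b=(1-\tanh a\tanh b)\tanh(a-b)$. Hence
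\begin{equation}\label{eq:basic}
\E\,\delta(Y\mid Z)\le2\tau(Y\cup Z),\qquad|W_{Y\cup Z}-W_Z|\le2\delta(Y\mid Z).
\end{equation}
For a vector $v$, let $\tn{v}=\min(1,\|v\|_2)$. This function is subadditive.

For product measures, total variation has been characterized up to universal constants~\cite{akvz}. We need a sequential and a conditional estimate of that kind.

\begin{lemma}[Upper bound]\label{lem:upper}
For any $Y_1,\dots,Y_J\subseteq U$, let $d_j=\delta(Y_j\mid Y_1\cup\dots\cup Y_{j-1})$. Then
\[
\tau(Y_1\cup\dots\cup Y_J)\lesssim\E\tn{d}.
\]
\end{lemma}
\begin{proof}
The variables $M_j=W_{Y_1\cup\dots\cup Y_j}$ form a martingale with $M_0=0$, $|M_j|\le1$ and $|M_j-M_{j-1}|\le2d_j$. Let $\nu$ be the first $j$ with $d_1^2+\dots+d_j^2\ge1$, or $J$ if there is none. Then
\[
|M_J|\le|M_\nu|+\tn{d},\qquad\sum_{j\le\nu}d_j^2\le2\tn{d}^2.
\]
Davis's inequality~\cite{davis} states that $\E\max_j|M_j|\lesssim\E\big(\sum_j(M_j-M_{j-1})^2\big)^{1/2}$ for every martingale that starts at zero. Applied to the martingale stopped at $\nu$, it gives $\E|M_\nu|\lesssim\E\tn{d}$.
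\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Suppose that $X_{Y_1},\dots,X_{Y_J}$ are independent given $X_Z$, under both $P_0$ and $P_1$. Let $A=Z\cup\bigcup_jY_j$ and $d_j=\delta(Y_j\mid Z)$. Then $\E\tn{d}\le24\,\tau(A)$.
\end{lemma}
\begin{proof}
Let $\lambda_j=\ell_{Z\cup Y_j}-\ell_Z$. For signs $\epsilon_j\in\{\pm1\}$, let $A_\pm$ be the union of $Z$ and the sets $Y_j$ with $\epsilon_j=\pm1$. By independence, $\sum_j\epsilon_j\lambda_j=\ell_{A_+}-\ell_{A_-}$. Therefore
\[
\E\tanh\Big(\tfrac12\Big|\sum_j\epsilon_j\lambda_j\Big|\Big)\le\tau(A_+)+\tau(A_-)\le2\tau(A).
\]
Now fix $X$ and choose the signs uniformly at random. By the Paley--Zygmund inequality, with probability at least $3/16$ we have $|\sum_j\epsilon_j\lambda_j|\ge\|\lambda\|_2/2\ge\|d\|_2$. The average of the integrand over the signs is thus at least $\frac3{16}\tanh(\frac12)\tn{d}\ge\tn{d}/12$.
\end{proof}

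It follows that among many conditionally independent groups, some group can be dropped at a small relative loss.

\begin{lemma}[Dropping a group]\label{lem:drop}
In the setting of Lemma~\ref{lem:lower}, let $A_{-j}=Z\cup\bigcup_{l\ne j}Y_l$. For some $j$,
\[
\tau(A_{-j})\ge\big(1-50/\sqrt J\big)\,\tau(A).
\]
\end{lemma}
\begin{proof}
Let $\Delta_j=|W_A-W_{A_{-j}}|$, so that $\tau(A)-\tau(A_{-j})\le\E\Delta_j$. Pinsker's inequality, \eqref{eq:info} and the chain rule give
\[
\E\|\Delta\|_2^2\le2\sum_jI(C;X_{Y_j}\mid X_{A_{-j}})
\le2\sum_jI(C;X_{Y_j}\mid X_{Z\cup Y_1\cup\dots\cup Y_{j-1}})\le2I(A).
\]
By concavity of the binary entropy, $I(A)\le\E|W_A|=\tau(A)$. By~\eqref{eq:basic} and independence, $\Delta_j\le2d_j$. Since $\|\Delta\|_2\le\tn{\Delta}+\|\Delta\|_2^2$, Lemma~\ref{lem:lower} yields $\E\|\Delta\|_2\le50\tau(A)$. Finally, $\frac1J\sum_j\Delta_j\le\|\Delta\|_2/\sqrt J$.
\end{proof}

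\subsection{A Fourier Formula}

For $a,b>0$, write $\langle a,b\rangle_\theta=a^{1/2+\mathrm i\theta}b^{1/2-\mathrm i\theta}$, and put $\langle0,0\rangle_\theta=0$. The Hellinger transform of $A$ is
\[
\phi_A(\theta)=\sum_x\langle P_1^A(x),P_0^A(x)\rangle_\theta .
\]
By Cauchy--Schwarz, the absolute values of the terms sum to at most $1$. A few values of $\phi_A$ suffice to estimate the AUC.

\begin{lemma}[Proof in Appendix~\ref{app:fourier}]\label{lem:fourier}
Let $\mu$ be the Cauchy distribution of scale $1/2$. Then
\[
F(A)=\int\big(1-|\phi_A(\theta)|^2\big)\,d\mu(\theta).
\]
Moreover, given $\varepsilon,\zeta\in(0,1/2)$, one can sample $L=\poly(1/\varepsilon,\log(1/\zeta))$ frequencies $\theta_l$ and weights $v_l\ge0$ with $\sum_lv_l\lesssim\log(1/\zeta)$ such that the following holds with probability at least $2/3$. For every $A$, the number $\hat F(A)=\sum_lv_l(1-|\phi_A(\theta_l)|^2)$ satisfies
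\[
|\hat F(A)-F(A)|\le\varepsilon F(A)+\zeta.
\]
\end{lemma}

\section{Constant-Factor Approximation}\label{sec:constant}

In this section we prove Theorem~\ref{thm:main}. If $k<4\omega$, exhaustive search proves part~(a). So assume that $k\ge4\omega$, and set
\[
m=\lfloor k/(4\omega)\rfloor\ge k/(8\omega),\qquad\tau^*=\max_{|A|\le k}\tau(A).
\]
By~\eqref{eq:tauF}, it suffices to approximate $\tau^*$. Let $\eta=c_0/\omega$ for a sufficiently small universal constant $c_0>0$. We write $\Ea$ for expectation over the randomness of an algorithm.

\subsection{Estimating Small Expectations}\label{sec:sampling}

Since $\tau^*$ may be exponentially small, we use importance sampling. Let
\[
g=\sum_{s\in T}\ \sum_{Z\subseteq T,\ |Z|\le3}\delta(s\mid Z),\qquad\Gamma=\E g.
\]
Each term involves at most four bags, and hence at most $k$ features. By~\eqref{eq:basic}, $\Gamma\le N^{O(1)}\tau^*$. For every closed $S$, Lemma~\ref{lem:tree}(iii) and the subadditivity of $\tanh$ give
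\[
\delta(S\mid\emptyset)\le\delta(\text{root}\mid\emptyset)+\sum_{s\in S\setminus\{\text{root}\}}\delta(s\mid p_S(s))\le g.
\]
In particular, $\Gamma=0$ implies $P_0=P_1$, so we may assume that $\Gamma>0$.

Each term of $g$ can be tabulated in polynomial time. We can therefore compute $\Gamma$ and sample from the distribution $g\bar P/\Gamma$. To sample, choose a term and the values of its features in proportion to their contribution to $\Gamma$, and draw the other features from $\bar P$ conditionally.

If $0\le f\le g$, then for such a sample $x$ the number $\Gamma f(x)/g(x)$ lies in $[0,\Gamma]$ and has mean $\E f$. Polynomially many samples thus estimate $\E f$ within $\eta\tau^*$ with high probability. This applies in particular to $\tau(S)$ for closed $S$.

\subsection{Choosing Bags through a Game}

A \emph{link} is an ordered pair $e=(s,p)$ of nodes. For a tuple $\be=(e_j)_j$ of links $e_j=(s_j,p_j)$, let $B(\be)$ be the closure of all nodes that occur in it. We write $\be_{-j}$ for the tuple without its $j$th entry, and $\be_D$ for its restriction to an index set $D$. Define
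\[
\delta(e\mid\be)=\delta\big(s\mid\{p\}\cup B(\be)\big),\qquad
\sigma(\be)=\tn{\big(\delta(e_j\mid\be_{-j})\big)_j}.
\]
Both are functions of $X$. We call $\sigma(\be)$ the \emph{scale}; it is zero for the empty tuple.

For $d\in[0,1]$, put
\[
h_0(d)=d,\qquad h_\sigma(d)=\min(d,d^2/\sigma)\quad(0<\sigma<1),\qquad h_1(d)=0.
\]
The \emph{payoff} of a link $e$ against a tuple $\be$ is
\[
u(e\mid\be)=\E\,h_{\sigma(\be)}\big(\delta(e\mid\be)\big).
\]
We first show that the innovation of each link depends on only four other links.

\begin{lemma}[Locality]\label{lem:local}
For each tuple $\be$ and index $j$, there is a set $D_j$ of at most four indices other than $j$ with the following property. For $i=0,1$, the conditional law $P_i(X_{s_j}\mid X_Z)$ is the same for all node sets $Z$ such that
\[
\{p_j\}\cup B(\be_{D_j})\subseteq Z\subseteq\{p_j\}\cup B(\be_{-j}).
\]
Moreover, $\delta(e_j\mid\be_{-j})\le g$.
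\end{lemma}
\begin{proof}
Let $B=B(\be_{-j})$. By Lemma~\ref{lem:tree}(i), every node of $B$ lies in the closure of at most two links of $\be_{-j}$. If $s_j\in B$, choose $D_j$ so that $s_j\in B(\be_{D_j})$. All the laws are then the same point mass, and the innovation is zero.

Otherwise $s_j$ lies in a component $K$ of $T-B$, and $|\partial K|\le2$. Choose $D_j$ so that $\partial K\subseteq B(\be_{D_j})$. Every admissible $Z$ contains $\partial K$ and has no node in $K$, except possibly $p_j$. Applying~\eqref{eq:markov} conditionally on $X_{p_j}$ shows that all the laws equal $P_i(X_{s_j}\mid X_{\{p_j\}\cup\partial K})$. The innovation is then a term of $g$.
\end{proof}

\begin{lemma}[Total payoff]\label{lem:total}
For every tuple $\be$,
\[
\sum_ju(e_j\mid\be_{-j})\le12\,\E\sigma(\be)\lesssim\tau(B(\be)).
\]
\end{lemma}
\begin{proof}
Let $d_j=\delta(e_j\mid\be_{-j})$. We prove the first inequality for each value of $X$. Put
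\[
V=\sum_jd_j^2,\qquad V_l=\sum_{j:\ l\in D_j\cup\{j\}}d_j^2,
\]
and assume that $V>0$, as otherwise all terms vanish. By Lemma~\ref{lem:local}, deleting link $l$ leaves $d_j$ unchanged unless $l\in D_j\cup\{j\}$. Hence
\[
\sigma(\be_{-l})^2\ge\min(1,V-V_l).
\]
Since $\sum_lV_l\le5V$, fewer than ten indices have $V_l>V/2$. Each of them contributes at most $d_l\le\sigma(\be)$. Every other index has $\sigma(\be_{-l})^2\ge\min(1,V/2)$. If $V\ge2$, these indices contribute nothing, because $h_1=0$. If $V<2$, together they contribute at most $V/\sqrt{V/2}=\sqrt{2V}\le2\sigma(\be)$.

For the second inequality, join each index $j$ to the members of $D_j$. Every subgraph of the resulting graph has average degree at most $8$, so the graph has a proper coloring with nine colors. Fix a color class $J$, and let
\[
Z=B(\be_{J^c})\cup\{p_j:j\in J\}.
\]
Let $j\in J$ and $J'\subseteq J\setminus\{j\}$. Since $D_j\subseteq J^c$, the set $Z\cup\{s_l:l\in J'\}$ is admissible for $j$ in Lemma~\ref{lem:local}. Therefore the variables $X_{s_j}$, $j\in J$, are independent given $X_Z$ under each $P_i$, and $\delta(s_j\mid Z)=d_j$. Lemma~\ref{lem:lower} gives $\E\tn{(d_j)_{j\in J}}\le24\,\tau(B(\be))$. Summing over the nine classes completes the proof.
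\end{proof}

\begin{lemma}[Good deviations]\label{lem:deviate}
For every closed $S$ and every tuple $\be$,
\[
\tau(S)\lesssim\tau(B(\be))+\sum_{s\in S\setminus\{\mathrm{root}\}}u\big((s,p_S(s))\mid\be\big).
\]
\end{lemma}
\begin{proof}
For $\sigma\in[0,1]$ and any vector $d$ with entries in $[0,1]$, we have
\begin{equation}\label{eq:split}
\tn{d}\le\sigma+\sum_sh_\sigma(d_s).
\end{equation}
This is clear for $\sigma\in\{0,1\}$. Otherwise, the entries larger than $\sigma$ have Euclidean norm at most their sum. The norm $a$ of the remaining entries satisfies $a\le\sigma+a^2/\sigma$.

Apply Lemma~\ref{lem:upper} to the sequence that starts with $B(\be)$ and continues with the non-root nodes of $S$, ancestors first. The first innovation has mean $\tau(B(\be))$. Since $B(\be)$ contains the root, Lemma~\ref{lem:tree}(iii) shows that the innovation of $s$ is $d_s=\delta((s,p_S(s))\mid\be)$. Thus $\tau(S)\lesssim\tau(B(\be))+\E\tn{d}$. Now use~\eqref{eq:split} with $\sigma=\sigma(\be)$, and bound $\E\sigma(\be)$ by Lemma~\ref{lem:total}.
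\end{proof}

The last two lemmas play the role of the axioms of a valid utility game~\cite{vetta}. We turn them into an algorithm by the no-regret argument of~\cite{bhlr}.

\begin{proposition}\label{prop:game}
In time $N^{O(1)}$ one can sample a closed set $B$ with $|\beta(B)|\le k$ such that, for every closed $S$,
\[
\tau(S)\lesssim\big(1+|S|/m\big)\,\Ea\,\tau(B)+\eta\tau^*.
\]
\end{proposition}
\begin{proof}
Run the Hedge algorithm~\cite{fs} on the $|T|^2$ links for $L\ge|T|$ rounds. In round $t$ it proposes a distribution $y_t$ on links and then receives gains $\hat u_t(e)\in[0,\Gamma]$. For every sequence of gains and every link $e$, it guarantees
\begin{equation}\label{eq:hedge}
\frac1L\sum_t\hat u_t(e)\le\frac1L\sum_t\sum_{e'}y_t(e')\hat u_t(e')+O\Big(\Gamma\sqrt{\log(2|T|)/L}\Big).
\end{equation}
A polynomial $L$ makes the last term at most $\eta\tau^*/|T|$.

In round $t$, draw a tuple $\be^t$ of $m$ independent links from $y_t$. Let $\hat u_t(e)$ be the unbiased estimate of $u(e\mid\be^t_{-m})$ from one fresh sample, as in Section~\ref{sec:sampling}. This is allowed, since the integrand is computable and is at most $g$ by Lemma~\ref{lem:local}. The output is $B=B(\be^t)$ for a uniformly random round $t$. It has at most $4m$ nodes, and hence at most $k$ features.

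The links of $\be^t$ are exchangeable. By Lemma~\ref{lem:total},
\[
\Ea\sum_{e'}y_t(e')\hat u_t(e')=\Ea\,u(e^t_m\mid\be^t_{-m})
=\frac1m\,\Ea\sum_{j=1}^mu(e^t_j\mid\be^t_{-j})\lesssim\frac1m\,\Ea\,\tau(B(\be^t)).
\]
Taking expectations in~\eqref{eq:hedge} shows that every link $e$ satisfies
\[
\frac1L\sum_t\Ea\,u(e\mid\be^t_{-m})\lesssim\frac{\Ea\,\tau(B)}m+\frac{\eta\tau^*}{|T|}.
\]
To finish, apply Lemma~\ref{lem:deviate} to $S$ and $\be^t_{-m}$, use $B(\be^t_{-m})\subseteq B(\be^t)$, take expectations and average over $t$.
\end{proof}

\subsection{Choosing the Features between Bags}

A \emph{piece} is a pair $R=(K,Y)$, where $K$ is a region and $Y\subseteq\beta(K)$ has at most $\omega$ features. There are $N^{O(\omega)}$ pieces. Put $\delta_R=\delta(Y\mid\partial K)$, and for a family $\cR$ of pieces define
\[
G(\cR)=\E\tn{(\delta_R)_{R\in\cR}}.
\]
The integrand is a concave nondecreasing function of $\sum_{R\in\cR}\delta_R^2$. Hence $G$ is monotone and submodular, and $G(\emptyset)=0$.

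A piece \emph{uses} the edges of $T$ that have an endpoint in $K$. Its \emph{top edge} joins the highest node of $K$ to the parent of that node. If two pieces use a common edge, then both top edges lie on the path from that edge to the root, and both pieces use the lower of them.

A \emph{packing} is a family $\cR$ in which no two pieces use a common edge. In a packing, each region is disjoint from the other regions and from their boundaries. Let $Z$ be the union of all the boundaries. By~\eqref{eq:markov}, the variables $X_Y$ are independent given $X_Z$, and $\delta(Y\mid Z)=\delta_R$. Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:packing}
G(\cR)\le24\,\tau(A_\cR),\qquad\text{where }A_\cR=\bigcup_{(K,Y)\in\cR}\big(Y\cup\beta(\partial K)\big).
\end{equation}
If $|\cR|\le m$, then $|A_\cR|\le3\omega m\le k$.

\begin{proposition}\label{prop:pack}
In time $N^{O(\omega)}$ one can sample a packing $\cR$ of at most $m$ pieces such that, for every packing $\cR^*$ of at most $34m$ pieces,
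\[
G(\cR^*)\lesssim\Ea\,G(\cR)+\eta\tau^*.
\]
\end{proposition}
\begin{proof}
Add $\sum_R\delta_R$, taken over all pieces, to the function $g$ of Section~\ref{sec:sampling}. The new $g$ dominates the integrand of $G$ for every family, and the sampling bounds hold with $N^{O(\omega)}$ in place of $N^{O(1)}$. Draw $N^{O(\omega)}$ samples once, and let $\hat G$ be the resulting estimate of $G$. It is monotone and submodular. By Hoeffding's inequality and a union bound over all families, $|\hat G-G|\le\eta\tau^*$ everywhere with probability at least $0.9$. It therefore suffices to prove the claim for $\hat G$, which we can evaluate.

Let $\bar G(y)$ be the mean of $\hat G$ on a family that contains each $R$ independently with probability $y_R$. Consider the polytope of vectors $y$ with entries in $[0,1]$ such that
\[
\sum_Ry_R\le34m,\qquad\sum_{R\text{ uses }f}y_R\le1\quad\text{for every edge }f.
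\]
The continuous greedy algorithm~\cite{ccpv,cvz} applies to any monotone submodular function and any down-closed polytope that admits efficient linear optimization. With high probability, it finds a feasible $y$ for which $\bar G(y)$ is at least half the value of every feasible integral point. Thus $\bar G(y)\ge\hat G(\cR^*)/2$.

We round $y$ by contention resolution~\cite{cvz}. Form $\cS$ by including each $R$ independently with probability $y_R/136$. The function $\bar G$ is concave along nonnegative directions, so $\Ea\,\hat G(\cS)\ge\bar G(y)/136$.

Call $R$ \emph{free} if $\cS\setminus\{R\}$ has fewer than $m$ members and none of them uses the top edge of $R$. By Markov's inequality, this has probability at least $1-\frac14-\frac1{136}>\frac12$. Let $\cR$ consist of the free members of $\cS$. It is a packing of at most $m$ pieces.

Order the pieces arbitrarily, and let $\cS_{<R}$ be the set of members of $\cS$ that precede $R$. By submodularity,
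\[
\hat G(\cR)\ge\sum_R\mathbf 1\{R\in\cS\}\,\mathbf 1\{R\text{ is free}\}\,\big(\hat G(\cS_{<R}\cup\{R\})-\hat G(\cS_{<R})\big).
\]
The last two factors are nonincreasing functions of $\cS\setminus\{R\}$, so they are nonnegatively correlated by Harris's inequality. Without the middle factor, the sum equals $\hat G(\cS)$. Hence $\Ea\,\hat G(\cR)\ge\frac12\Ea\,\hat G(\cS)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $A^*$ attain $\tau^*$. For part~(b), apply Lemma~\ref{lem:tree}(iv) with $r=1$. It gives a closed $S$ with $A^*\subseteq\beta(S)$ and $|S|\le2k+1\lesssim\omega m$. For small $c_0$, Proposition~\ref{prop:game} yields
\[
\Ea\,\tau(B)\gtrsim\tau^*/\omega.
\]

For part~(a), take $r=\omega$ instead. Then $|S|\le2k/\omega+1\le17m$, and the pairs $(K,Y_K)$ form a packing $\cR^*$ of at most $34m$ pieces. Apply Lemma~\ref{lem:upper} to $S$ followed by the sets $Y_K$. By Lemma~\ref{lem:tree}(iii), this gives
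\[
\tau^*\lesssim\tau(S)+G(\cR^*).
\]
For small $c_0$, Propositions~\ref{prop:game} and~\ref{prop:pack} now yield
\[
\Ea\,\tau(B)+\Ea\,G(\cR)\gtrsim\tau^*.
\]

It remains to pass from expectation to probability. Give the candidate $\beta(B)$ the score $\tau(B)$ and, in part~(a), give the candidate $A_\cR$ the score $G(\cR)$. Every candidate $A$ is feasible, and by~\eqref{eq:packing} its score is at most $24\tau(A)\le24\tau^*$. Hence, with probability at least $0.9$, among $O(\omega)$ independent runs some score is $\gtrsim\tau^*$ in part~(a), or $\gtrsim\tau^*/\omega$ in part~(b). Estimate all scores within $\eta\tau^*$ and return the candidate with the largest estimate. For small $c_0$, inequality~\eqref{eq:tauF} completes the proof. \qed

\section{An Approximation Scheme for Bounded Vocabularies}\label{sec:scheme}

Set $r=\lceil20000\,\omega/\varepsilon^2\rceil$. If $k<r^2$, exhaustive search proves Theorem~\ref{thm:scheme}, so assume that $k\ge r^2$. Call a design \emph{fine} if all $|Y_K|\le r$. We first show that restricting to fine designs loses little, even though the added bags count against the budget.

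\begin{proposition}\label{prop:structure}
Some fine design of cost at most $k$ has a feature set $A$ with $F(A)\ge(1-\varepsilon)\opt$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:tree}(iv) to an optimal set. The resulting design is fine and has value at least $\opt$. With $b=3\omega k/r$, it has $\omega|S|\le b$ and cost at most $k+b$. If its cost is at most $k$, we are done. Otherwise $\sum_K|Y_K|>k-b$.

Collect the sets $Y_K$ greedily into groups of total size between $b$ and $b+r\le4\omega k/r$, leaving a remainder of total size less than $b$. The number $J$ of groups satisfies
\[
J\ge\frac{k-2b}{4\omega k/r}\ge\frac r{8\omega}\ge\frac{2500}{\varepsilon^2}.
\]
Emptying all sets in any one group brings the cost down to at most $k$.

Consider the doubled model, whose features are pairs $(X_a,X_a')$ and whose two laws are $P_1\times P_0$ and $P_0\times P_1$. It factorizes over the same tree, and by~\eqref{eq:F} its function $\tau$ is our $F$. In this model the groups are independent given $\beta(S)$ and the remainder. By Lemma~\ref{lem:drop}, some group can be emptied at a relative loss of at most $50/\sqrt J\le\varepsilon$.
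\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Sample the frequencies of Lemma~\ref{lem:fourier}. We maximize $\hat F$ over fine designs by dynamic programming. Tracking a few Fourier coefficients in a dynamic program is an idea of Li and Deshpande~\cite{ld}, who used it for sums of independent variables.

A \emph{design at $s$} is a fine design of the rooted tree $T_s$. Its \emph{message} is the vector
\[
\xi(z,l)=\sum_x\langle P_1(x\mid X_s=z),P_0(x\mid X_s=z)\rangle_{\theta_l},
\]
where $x$ ranges over the assignments to its feature set. The message has at most $q^\omega L$ entries, all in the complex unit disc.

A design at $s$ is specified by one choice for each child $t$ of $s$. If $S$ meets $T_t$, the choice consists of the highest node $s'$ of $S\cap T_t$, a design at $s'$, and a set $Y\subseteq\beta(T_t\setminus T_{s'})$ of size at most $r$. Otherwise it consists only of a set $Y\subseteq\beta(T_t)$ of size at most $r$. By~\eqref{eq:markov}, $\xi$ is the entrywise product of one factor $\xi_t$ per child. In the first case, if $\xi'$ is the message at $s'$, then
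\begin{equation}\label{eq:message}
\xi_t(z,l)=\sum_{y,z'}\langle P_1(y,z'\mid z),P_0(y,z'\mid z)\rangle_{\theta_l}\;\xi'(z',l).
\end{equation}
Here $y$ and $z'$ range over the values of $X_Y$ and $X_{s'}$. In the second case, omit $z'$ and $\xi'$. The absolute values of the coefficients in~\eqref{eq:message} sum to at most $1$. Hence, in the maximum norm, a change in the messages below $s$ changes $\xi$ by at most the sum of those changes.

Process the nodes from the leaves upward, keeping a list of designs at each. At $s$, form all designs of cost at most $k$ whose subdesigns come from the lists. Compute their messages within $\alpha/10$, where $\alpha=\zeta/(|T|\log(1/\zeta))$, and place them in a grid of side $\alpha$. Keep one design for each cost and each occupied cell. Two designs placed in the same cell have true messages within $2\alpha$ of each other.

By induction, every design at $s$ of cost at most $k$ has a listed design of the same cost whose message is within $2\alpha|T_s|$ of its own. At the root,
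\[
\phi_A(\theta_l)=\sum_z\langle P_1(z),P_0(z)\rangle_{\theta_l}\,\xi(z,l),
\]
so the two values of $\hat F$ differ by at most $4\alpha|T|\sum_lv_l\lesssim\zeta$.

Return the feature set of the listed design at the root with the largest $\hat F$. By Proposition~\ref{prop:structure} and Lemma~\ref{lem:fourier}, its value is at least $(1-O(\varepsilon))\opt-O(\zeta)$. Rescaling $\varepsilon$ and $\zeta$ gives the stated guarantee.

Each list has at most $(k+1)(2/\alpha)^{O(q^\omega L)}$ entries. At each node we combine at most two entries with $N^{O(r)}$ other choices. This gives the stated running time.
\end{proof}

\section{Mutual Information}\label{sec:mi}

In this section the prior of the label is arbitrary. The following inequality takes the place of submodularity.

\begin{lemma}\label{lem:blocks}
Let $|A|\le k$ and $1\le r\le k$. There are sets $R_j\subseteq U$ with $|R_j|\le r+2\omega$ and $\sum_j|R_j|\le(1+18\omega/r)k$ such that, for every $B\subseteq U$,
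\[
I(A)-I(B)\le\sum_j\big(I(B\cup R_j)-I(B)\big).
\]
\end{lemma}
\begin{proof}
Take the design of Lemma~\ref{lem:tree}(iv), with steps $(Y_j,Z_j)$, and let $R_j=Y_j\cup Z_j$. There are at most $3|S|$ steps and $|S|\le3k/r$. Hence $\sum_j|R_j|\le k+6\omega|S|\le(1+18\omega/r)k$. The chain rule, Lemma~\ref{lem:tree}(iii) and~\eqref{eq:info} give
\begin{align*}
I(A)-I(B)&\le\sum_jI(C;X_{Y_j}\mid X_{B\cup Y_1\cup\dots\cup Y_{j-1}})\\
&\le\sum_jI(C;X_{Y_j}\mid X_{B\cup Z_j})\le\sum_jI(C;X_{R_j}\mid X_B).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Let $r=\lceil18\omega/\varepsilon\rceil$ and $\rho=r+2\omega$. If $k\le\rho/\varepsilon$, search exhaustively. Otherwise start with $B=\emptyset$. While $|B|\le k-\rho$, add the nonempty set $R\subseteq U\setminus B$ of size at most $\rho$ that has the largest gain per feature.

Let $I^*$ be the optimum. By Lemma~\ref{lem:blocks}, the gain per feature is at least $(I^*-I(B))/((1+\varepsilon)k)$. Each step therefore multiplies $I^*-I(B)$ by at most $\exp(-|R|/((1+\varepsilon)k))$. At the end $(1-\varepsilon)k\le|B|\le k$, so
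\[
I(B)\ge\big(1-e^{-(1-\varepsilon)/(1+\varepsilon)}\big)I^*\ge(1-1/e-O(\varepsilon))I^*.
\]
Rescaling $\varepsilon$ proves the first claim.

If every evaluation has error at most $\gamma$, the chosen gain per feature is within $4\gamma$ of the best, and the total loss is at most $4k\gamma$. As in~\cite{kg05}, such evaluations are obtained by sampling $X_A$ and averaging the entropy of the posterior of $C$.
\end{proof}

Given evaluations of $I$, this algorithm needs only a bound on $w$. It never uses the tree.

\section{Other Related Works}\label{sec:related}

The closest results are the na\"ive Bayes guarantees of Chen et al.~\cite{chen} and of Krause and Guestrin~\cite{kg05}. The latter allow many target variables, provided that the observations are independent given the targets. In later work~\cite{kg09}, they optimize sums of local rewards exactly on chains and prove that exact optimization is $\mathsf{NP}^{\mathsf{PP}}$-hard on polytrees.

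Several papers treat dependent features. Gao, Ver Steeg and Galstyan~\cite{gao} prove an optimality property of a variational greedy rule when the label is itself a vertex of a tree model. In that case the neighbors of the label are conditionally independent, and interactions such as parity do not arise. Iyer and Bilmes~\cite{ib} write mutual information as a difference of submodular functions. Amiridi, Kargas and Sidiropoulos~\cite{aks} maximize a submodular surrogate obtained from a latent class model. We know of no earlier constant-factor guarantee for $F$ or $I$ under Assumption~\ref{asm}, even for $w=1$.

Subadditivity of divergences over the neighborhoods of a Bayesian network was studied by Daskalakis and Pan~\cite{dp} and by Ding, Daskalakis and Feizi~\cite{ddf}. Lemma~\ref{lem:blocks} is an inequality of this type, with blocks chosen to have total size close to $k$. For product measures, Lemmas~\ref{lem:upper} and~\ref{lem:lower} determine total variation up to constants. Such a characterization is due to Avital, Kontorovich, Vershynin and Zou~\cite{akvz}, and we claim no novelty for that case.

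Another line of work approximates the total variation distance between two given models, including product measures and Markov chains~\cite{fll}, Bayesian networks of bounded treewidth~\cite{bgm}, and mixtures and latent trees~\cite{fu}. Li and Yang~\cite{ly} use trigonometric approximation for this purpose in spin systems. These algorithms evaluate one distance, whereas feature cross search optimizes over exponentially many marginals.

\section{Conclusion}\label{sec:conclusion}

We showed that feature cross search can be approximated within a universal constant on models of any fixed treewidth, and that no other minor-closed class of graphs allows this unless $\mathsf{NP}=\mathsf{RP}$. We also gave an approximation scheme for bounded vocabularies and obtained the optimal ratio for mutual information.

Two questions remain. The constant $c$ in Theorem~\ref{thm:main} is very small, and we have only located the best ratio for the normalized AUC between $c$ and $1-1/e$. For bounded vocabularies, we do not know whether the additive term in Theorem~\ref{thm:scheme} can be removed in polynomial time.

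\begin{thebibliography}{99}\small
\bibitem{aks} M.~Amiridi, N.~Kargas and N.~D.~Sidiropoulos. Information-theoretic feature selection via tensor decomposition and submodularity. arXiv:2010.16181, 2020.
\bibitem{akvz} A.~Avital, A.~Kontorovich, R.~Vershynin and G.~Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.
\bibitem{bgm} A.~Bhattacharyya, S.~Gayen, K.~S.~Meel, D.~Myrisiotis, A.~Pavan and N.~V.~Vinodchandran. Total variation distance meets probabilistic inference. arXiv:2309.09134, 2023.
\bibitem{bhlr} A.~Blum, M.~Hajiaghayi, K.~Ligett and A.~Roth. Regret minimization and the price of total anarchy. In \emph{STOC}, 2008.
\bibitem{bodlaender} H.~L.~Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25(6), 1996.
\bibitem{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
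\bibitem{csh} V.~Chandrasekaran, N.~Srebro and P.~Harsha. Complexity of inference in graphical models. In \emph{UAI}, 2008.
\bibitem{cvz} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.}, 43(6), 2014.
\bibitem{chen} L.~Chen, H.~Esfandiari, G.~Fu, V.~S.~Mirrokni and Q.~Yu. Feature cross search via submodular optimization. arXiv preprint, July 2021.
\bibitem{dp} C.~Daskalakis and Q.~Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. arXiv:1612.03164, 2016.
\bibitem{davis} B.~Davis. On the integrability of the martingale square function. \emph{Israel J. Math.}, 8, 1970.
\bibitem{ddf} M.~Ding, C.~Daskalakis and S.~Feizi. GANs with conditional independence graphs: on subadditivity of probability divergences. arXiv:2003.00652, 2020.
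\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{fll} W.~Feng, L.~Liu and T.~Liu. On deterministically approximating total variation distance. arXiv:2309.14696, 2023.
\bibitem{fs} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.
\bibitem{tan} N.~Friedman, D.~Geiger and M.~Goldszmidt. Bayesian network classifiers. \emph{Machine Learning}, 29, 1997.
\bibitem{fu} Y.~Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.
\bibitem{gao} S.~Gao, G.~Ver Steeg and A.~Galstyan. Variational information maximization for feature selection. In \emph{NIPS}, 2016.
\bibitem{ib} R.~Iyer and J.~Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. arXiv:1207.0560, 2012.
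\bibitem{kf} D.~Koller and N.~Friedman. \emph{Probabilistic Graphical Models}. MIT Press, 2009.
\bibitem{kg05} A.~Krause and C.~Guestrin. Near-optimal nonmyopic value of information in graphical models. In \emph{UAI}, 2005.
\bibitem{kg09} A.~Krause and C.~Guestrin. Optimal value of information in graphical models. \emph{J. Artif. Intell. Res.}, 35, 2009.
\bibitem{ld} J.~Li and A.~Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{FOCS}, 2011.
\bibitem{ly} Z.~Li and M.~Yang. Deterministic approximation of the total variation distance between spin systems. arXiv:2610.11812, 2026.
\bibitem{mccoll} W.~F.~McColl. Planar crossovers. \emph{IEEE Trans. Comput.}, C-30(3), 1981.
\bibitem{rs} N.~Robertson and P.~D.~Seymour. Graph minors. V. Excluding a planar graph. \emph{J. Combin. Theory Ser. B}, 41(1), 1986.
\bibitem{vetta} A.~Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In \emph{FOCS}, 2002.
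\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

(i) The lowest common ancestor of any set of nodes is that of two of its members. The pairwise lowest common ancestors and the root therefore form a closed set. Apart from the root and the given nodes, these are branching nodes of the subtree spanned by the given nodes. There are at most $j-1$ such nodes.

(ii) The highest node of a component $K$ is a child of a node of $S$, so there are at most $2|S|$ components. If two distinct nodes of $S$ had their parents in $K$, their lowest common ancestor would lie in $K$. This is impossible because $S$ is closed. Hence $K$ is a region.

(iii) The claim about $Z$ follows from the order of the steps. For a step $(s,p_S(s))$, let $t$ be the child of $p_S(s)$ with $s\in T_t$. Since $S$ is closed, $S\cap T_t\subseteq T_s$. All earlier nodes thus lie outside $T_t$, and we apply~\eqref{eq:markov} to $T_t$. For a step $(Y_K,\partial K)$, all earlier features lie in $\beta(T\setminus K)$, and we apply~\eqref{eq:markov} to $K$.

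(iv) Assign each feature of $A$ to one node whose bag contains it. As long as possible, take a deepest node whose remaining subtree has at least $r$ assigned features, mark it, and delete that subtree. At most $|A|/r$ nodes are marked. Every component of $T$ minus the marked nodes has fewer than $r$ assigned features. Let $S$ be the closure of the marked nodes, and let $Y_K$ consist of the features assigned to nodes of $K$. The bound on $|S|$ follows from~(i). \qed

\section{Proof of Lemma~\ref{lem:fourier}}\label{app:fourier}

For values $x,y$ of $X_A$, put $a=P_1^A(x)P_0^A(y)$, $b=P_0^A(x)P_1^A(y)$ and $u=|\log(a/b)|$. For $u>0$ define
\[
\kappa(\theta,u)=\frac{\cosh(u/2)-\cos(\theta u)}{\sinh(u/2)}=\tanh(u/4)+\frac{1-\cos(\theta u)}{\sinh(u/2)}.
\]
Both $a$ and $b$ sum to $1$ over all pairs $(x,y)$. Therefore
\begin{equation}\label{eq:kappa}
1-|\phi_A(\theta)|^2=\sum_{x,y}\Big(\frac{a+b}2-\sqrt{ab}\cos(\theta u)\Big)
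=\sum_{x,y:\ a\ne b}\frac{|a-b|}2\,\kappa(\theta,u).
\end{equation}
The characteristic function of $\mu$ gives $\int\cos(\theta u)\,d\mu(\theta)=e^{-u/2}$, so $\int\kappa(\theta,u)\,d\mu(\theta)=1$. Since $F(A)=\sum_{x,y}|a-b|/2$, the integral formula follows.

The frequencies with $|\theta|>1/\zeta$ have $\mu$-measure at most $\zeta$, so they contribute at most $\zeta$ to the integral. By~\eqref{eq:kappa}, it now suffices to ensure that
\begin{equation}\label{eq:quad}
\Big|\sum_lv_l\kappa(\theta_l,u)-\int_{|\theta|\le1/\zeta}\kappa(\theta,u)\,d\mu(\theta)\Big|\le\varepsilon\qquad\text{for all }u>0.
\end{equation}
Let
\[
\Lambda=\int_{|\theta|\le1/\zeta}(1+2|\theta|)\,d\mu(\theta)\lesssim\log(1/\zeta).
\]
Draw $\theta_1,\dots,\theta_L$ independently from $(1+2|\theta|)\,d\mu(\theta)/\Lambda$ on $[-1/\zeta,1/\zeta]$, and set $v_l=\Lambda/(L(1+2|\theta_l|))$. Then $\sum_lv_l\le\Lambda$. We have $0\le\kappa(\theta,u)\le1+2|\theta|$. For fixed $u$, the sum in~\eqref{eq:quad} is thus an average of $L$ independent variables in $[0,\Lambda]$ whose mean is the integral.

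The second expression for $\kappa$ gives $|\partial\kappa/\partial u|\lesssim1+\theta^2$ for all $u>0$, and $|\kappa-1|\lesssim e^{-u/2}$ for $u\ge1$. Hence~\eqref{eq:quad} follows if the same bound holds with $\varepsilon/2$ on a suitable grid of $\poly(1/(\varepsilon\zeta))$ values of $u$. By Hoeffding's inequality and a union bound, $L=O(\Lambda^2\varepsilon^{-2}\log(1/(\varepsilon\zeta)))$ samples achieve this with probability at least $2/3$. \qed

\end{document}
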